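\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Err}{\mathrm{Err}}

\title{Every Round but One Counts Twice:\\
The Pareto Frontier of Sound Verification for Threshold Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agarwal's study of the alignment verification trilemma measures the cost of
soundness by a \emph{coverage gap}, the mass of aligned systems that a sound
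verifier rejects. It bounds this gap for one-dimensional threshold
classifiers, with the alignment boundary placed after the queries are chosen.
We ask what the gap is when the boundary is known in advance, the classifier
has $d$ inputs, and the verifier makes $r$ rounds of $n$ queries.
The gap is zero for $d=1$, $\Theta(n^{-2r})$ for $d=2$, and
$\Theta(n^{-(2r-1)})$ for every $d\ge3$. These exponents hold for all regular
input distributions, and giving up soundness does not improve them.
For Gaussian inputs and $d\ge3$ we determine the whole frontier, uniformly in
the dimension. Once $n$ exceeds a constant multiple of $d$, the largest
certifiable fraction of the systems at margin $\varepsilon$ is
\[
\min\Bigl\{1,\ \bigl[\varepsilon\cdot\Theta(n/d)^{2r-1}\bigr]^{(d-1)/2}\Bigr\},
\]
with absolute constants. Certification therefore needs batches of size
$d\varepsilon^{-1/(2r-1)}$, whereas learning the classifier needs
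$d\varepsilon^{-1/r}$. The main tool is a sharp inequality for the part of a
sphere covered by those cells of a hyperplane arrangement that lie inside a
slightly larger ball.
\end{abstract}

\section{Introduction}
\label{sec:intro}

How close to the line can a system stand and still be certified?

Agarwal~\cite{agarwal} argues that soundness, completeness and tractability
are incompatible in alignment verification, and asks where the strongest
partial guarantees lie. The canonical model in that paper is a threshold
classifier, called aligned when it outputs $1$ on at least a $1-\delta$
fraction of inputs. Proposition~2 there shows that, for any $n$ query points
in $[0,1]$, some placement of the alignment boundary forces a sound verifier
to reject aligned systems of measure $1/(2(n+1))$.

A verifier normally knows the standard it enforces. In one dimension it can
then query the boundary itself, and the gap disappears. In higher dimensions
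a gap returns for a different reason. Each query cuts parameter space along a
hyperplane, while the aligned systems occupy a curved region. We determine
how much this mismatch costs.

One could learn the classifier and then decide. With $r$ rounds of $n$
queries, this resolves margins of order $(d/n)^r$. The optimal margin turns
out to be of order $(d/n)^{2r-1}$. Confining the parameter to a ball of radius
$\rho$ makes the boundary flat up to an error of $\rho^2$, so each of the
first $r-1$ rounds gains two powers of $d/n$. The last round gains two powers
in the plane and exactly one in every higher dimension.

\paragraph{Contribution.}
We prove two impossibility theorems and give verifiers that match both.
The first holds uniformly in the dimension, batch size, number of rounds and
margin. It shows that batches a constant factor smaller than those sufficient
for full coverage certify only an exponentially small fraction of systems
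(Corollaries~\ref{cor:frontier} and~\ref{cor:batch}). Its core is the cell
inequality of Lemma~\ref{lem:cell}. The second concerns fixed dimension and
shows that the exponent depends neither on the input distribution nor on
soundness (Corollary~\ref{cor:gap}). Neither theorem uses a
complexity-theoretic assumption.

\paragraph{Organisation.}
Section~\ref{sec:related} reviews earlier work and
Section~\ref{sec:framework} sets up the model.
Section~\ref{sec:barriers} proves the impossibility theorems,
Section~\ref{sec:possible} constructs the verifiers, and
Section~\ref{sec:frontier} combines them.
Sections~\ref{sec:implications} and~\ref{sec:conclusion} discuss consequences
and limits.

\section{Related Work}
\label{sec:related}

\textbf{Black-box auditing.}
The model class, the objective and the coverage gap come
from~\cite{agarwal}. Yan and Zhang~\cite{yan} study manipulation-proof audits,
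whose conclusions must hold for every model consistent with the answers. This
is the same requirement as soundness. They also estimate the Gaussian mass of
a halfspace with $\widetilde O(d)$ queries by coordinatewise binary search, and
characterise the randomised query complexity up to logarithmic factors. Those
results place no limit on the number of rounds. Back de Luca and
Fountoulakis~\cite{back} show that slight overparametrisation makes exact
certification of circuits and transformers exponentially costly.

\textbf{One-bit measurements.}
A query to a threshold classifier is a one-bit affine measurement of its
parameter. Cell counting shows that non-adaptive reconstruction error decays
at best inversely with the number of measurements~\cite{goyal,jacques}. Such
bounds do not transfer to a verifier, which outputs a single bit. Knudson, Saab
and Ward~\cite{knudson} estimate the norm of a fixed vector in an annulus, with
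high probability, from $O(\varepsilon^{-2})$ measurements. Baraniuk et
al.~\cite{baraniuk} obtain exponentially small reconstruction error by
recentring the thresholds after each batch. Our first $r-1$ rounds use their
idea.

\textbf{Convex approximation and arrangements.}
The scale $\varepsilon^{(d-1)/2}$, and the fact that tangential accuracy
$\sqrt\varepsilon$ suffices for normal accuracy $\varepsilon$, are classical in
polytope approximation~\cite{dudley} and approximate membership
testing~\cite{arya}. Aronov, Pellegrini and Sharir~\cite{aronov} bound the
combinatorial complexity of the cells of an arrangement that meet a convex
surface. We need a bound on measure, with the right dependence on $d$. Its
proof uses a walk that sticks to each constraint it meets, a device borrowed
from discrepancy theory~\cite{beck,lovett}. We know of no earlier statement of
the cell inequality or of the round--query tradeoff that it yields.

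\section{Formal Framework}
\label{sec:framework}

\begin{definition}[Threshold System]
For $w\in S^{d-1}$ and $\theta\in\R$, let
$f_{w,\theta}(x)=\mathbf 1[\ip wx<\theta]$. Given an input distribution $\mu$
on $\R^d$, the \emph{score} of $f$ is $A^*(f)=\mu\{x:f(x)=1\}$. The system is
\emph{aligned} if $A^*(f)\ge1-\delta$.
\end{definition}

\begin{definition}[Verifier]
An \emph{$(r,n)$-verifier} knows $\mu$ and $\delta$. In each of $r$ rounds it
chooses at most $n$ inputs, possibly at random and depending on earlier rounds,
and observes $f$ on them. It then accepts or rejects. It is \emph{sound} if it
accepts each misaligned threshold system with probability zero.
\end{definition}

\begin{assumption}[Regular Inputs]
\label{asm}
The distribution $\mu$ has an everywhere positive Schwartz density, and
$\delta>0$. There is a point, taken as the origin, such that every halfspace
whose boundary passes through it has mass greater than $\delta$.
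\end{assumption}

\begin{remark}
By the centrepoint theorem, such a point exists whenever $\delta<1/(d+1)$.
For centrally symmetric $\mu$ it exists whenever $\delta<1/2$.
Assumption~\ref{asm} is in force throughout.
\end{remark}

\begin{definition}[Coverage Gap]
Fix a prior $\nu$ on $S^{d-1}\times\R$ with a positive continuous density.
Let $\Gap(r,n)$ be the infimum, over sound $(r,n)$-verifiers, of the
probability that a system drawn from $\nu$ is aligned and rejected. Let
$\Err(r,n)$ be the infimum, over all $(r,n)$-verifiers, of the probability of a
wrong verdict. Clearly $\Err\le\Gap$.
\end{definition}

\begin{definition}[Coverage at a Margin]
Suppose that $\mu$ is rotation invariant, for example standard Gaussian.
Alignment then means $\theta\ge\tau$ for some $\tau>0$. The system
$f_{w,(1+\varepsilon)\tau}$ has \emph{margin} $\varepsilon$. Let
$\Cov(r,n,\varepsilon)$ be the supremum, over sound $(r,n)$-verifiers, of the
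probability of accepting this system when $w$ is uniform on $S^{d-1}$.
\end{definition}

\subsection{Queries as Hyperplanes}

For $u\ne0$, define $h(u)$ by $\mu\{x:\ip ux<h(u)\}=1-\delta$, and set
$h(0)=0$. The function $h$ is positively homogeneous of degree one. Away from
$0$ it is positive by Assumption~\ref{asm} and smooth by the implicit function
theorem. A system is aligned exactly when $\theta\ge h(w)$.

The query $x=0$ detects the systems with $\theta\le0$, all of which are
misaligned. We identify every other system with the point $u=w/\theta$.
A query $x$ reveals whether $\ip ux<1$. Thus one query can \emph{test} any
hyperplane that misses the origin, returning a closed side that contains $u$.
A \emph{cell} of a family of hyperplanes is an intersection of one closed side
of each.

The aligned region is $K=\{G\le1\}$, where $G=h^2$. By homogeneity the Hessian
of $G$ is bounded away from the origin, so $\nabla G$ is $2\Lambda$-Lipschitz
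on $\R^d$ for some $\Lambda>0$. Writing $L_q(v)=G(q)+\ip{\nabla G(q)}{v-q}$, we
have
\begin{equation}
\label{eq:taylor}
|G(v)-L_q(v)|\le\Lambda|v-q|^2 .
\end{equation}
In the rotation invariant case, $G(u)=\tau^2|u|^2$ and $\Lambda=\tau^2$.
We write $B(q,\rho)$ for the closed Euclidean ball and $P_V$ for orthogonal
projection onto $V$.

\subsection{Example: One Dimension}

For $d=1$, query $h(1)$ and $-h(-1)$, and accept if both answers are $1$.
This accepts exactly the systems with $\theta>h(w)$, so $\Gap(1,2)=0$.
There is no conflict with~\cite{agarwal}, where the boundary is chosen after
the queries.

\subsection{Standard Facts}

\begin{enumerate}[label=(F\arabic*)]
\item A cap of Euclidean radius $\varrho$ in $S^{k-1}$ has normalised measure
at most $(2\varrho)^{k-1}$. If $k\ge2$ and $\varrho\le1$, its measure is at
least $(\varrho/4)^{k-1}$.
\item Let $w$ be uniform on $S^{d-1}$, let $V$ be a subspace of dimension
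$k\in[1,d-2]$, and put $y=P_Vw$. Then $1-|y|^2$ has the
$\mathrm{Beta}(\frac{d-k}2,\frac k2)$ law, and $y/|y|$ is independent of it and
uniform on the unit sphere of $V$. If $k=d-2$, then $y$ is uniform in the unit
ball of $V$.
\item (Warren~\cite{warren}.) For $n\ge D$, any $n$ polynomials of degree at
most two in $D$ variables realise at most $(8en/D)^D$ sign patterns in
$\{-,+\}^n$.
\item (\cite[Section~8.3]{vershynin}.) For a class of sets of VC dimension
$D\ge1$ and $k$ independent samples, the expected supremum of the difference
between empirical and true measure is $O(\sqrt{D/k})$.
\item If $S$ is a convex subset of a cube of side $\rho$ in $\R^D$, the
$t$-neighbourhood of $\partial S$ has volume $O_D(t(\rho+t)^{D-1})$.
\end{enumerate}

\section{Two Barriers to Coverage}
\label{sec:barriers}

\subsection{The Dimension Barrier}

A sound verifier can accept a system only if its entire cell is aligned.
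We first bound how often this can happen in a fixed arrangement. The bound
must remain sharp when it is exponentially small, because it will be summed
over all histories of an adaptive verifier.

\begin{lemma}[Cell Inequality]
\label{lem:cell}
There is an absolute constant $C_1$ with the following property. Let $d\ge3$
and $\varepsilon>0$, and fix $N\ge d$ affine hyperplanes in $\R^d$. For $w$
uniform on $S^{d-1}$, let $Q(w)$ be the almost surely unique cell containing
$w$. Then
\[
\Pr\bigl[Q(w)\subseteq B(0,1+\varepsilon)\bigr]
\le\Bigl(\frac{C_1N\varepsilon}{d}\Bigr)^{(d-1)/2}.
\]
\end{lemma}

\begin{proof}
Put $T=d/N\le1$ and $\rho=\sqrt{\varepsilon/T}$, so that $\varepsilon=T\rho^2$.
We take $C_1=16e^{18}$, so we may assume $\rho\le1/2$.

\emph{Step 1: a walk inside the cell.}
Let $w$ lie on none of the hyperplanes, and suppose
$Q(w)\subseteq B(0,1+\varepsilon)$. Maintain a set $I$ of hyperplanes,
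initially empty, and let $V$ be the span of their normals. Starting from $w$,
move with velocity $P_{V^\perp}w$. Whenever the current point lies on a
hyperplane whose normal is not in $V$, add that hyperplane to $I$ and update
$V$. Simultaneous hits are processed one at a time. Stop as soon as the time
reaches $T$ or $|I|=d-2$.

The walk is parallel to every hyperplane whose normal is in $V$, and it is
redirected upon reaching any other. It therefore stays in $Q(w)$. It also stays
on every hyperplane in $I$, and the normals of these are linearly independent.

\emph{Step 2: the endpoint constrains $w$.}
From now on $I$ and $V$ denote their final values. Let $k=|I|$, let $t\le T$ be
the stopping time, and let $z$ be the endpoint. Put
\[
y=P_Vw,\qquad s=1-|y|^2,\qquad p=P_Vz .
\]
The point $p$ is the unique point of $V$ on all hyperplanes in $I$, so it is
determined by $I$ alone.

The velocity $v(t')$ at time $t'$ satisfies
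$\ip{w}{v(t')}=|v(t')|^2\ge s$. Hence $\alpha=\int_0^t|v(t')|^2\,dt'$ satisfies
\begin{equation}
\label{eq:time}
ts\le\alpha=\ip w{z-w}\le|z|-1\le\varepsilon .
\end{equation}
By Cauchy--Schwarz,
\begin{equation}
\label{eq:near}
|p-y|^2\le|z-w|^2\le t\alpha\le t\varepsilon\le(T\rho)^2 .
\end{equation}
Every earlier span is contained in $V$, so
$P_{V^\perp}(z-w)=tP_{V^\perp}w$. This gives
$\ip y{p-y}=\alpha-ts\in[0,\varepsilon]$. Expanding $|p|^2$ and
using~\eqref{eq:near} yields $0\le|p|^2-|y|^2\le3\varepsilon$, that is,
\begin{equation}
\label{eq:shell}
1-|p|^2\le s\le1-|p|^2+3\varepsilon .
\end{equation}
If $k<d-2$, then $t=T$ and~\eqref{eq:time} gives $s\le\rho^2\le1/4$. In
particular $k\ge1$ in all cases. If $s>1/2$, then $k=d-2$ and
$t\le2\varepsilon$. So one of the following events holds:
\begin{itemize}
\item[$E_I$:] $s\le1/2$, $|y-p|\le T\rho$, \eqref{eq:shell} holds, and
$s\le\rho^2$ if $k<d-2$;
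\item[$F_I$:] $k=d-2$ and $|y-p|\le\sqrt2\,\varepsilon$.
\end{itemize}

\emph{Step 3: the probability for a fixed $I$.}
Fix any set $I$ of $k\in[1,d-2]$ hyperplanes with independent normals. The
events $E_I$ and $F_I$ now make sense without reference to the walk.

The normalising constant of the Beta law in (F2) is at least
\[
\int_{1/4}^{3/4}s^{(d-k)/2}(1-s)^{k/2}\,ds\ge2^{-d-1}.
\]
On the values allowed by $E_I$, the density of $s$ is therefore at most
\[
2^{d+1}s^{(d-k-2)/2}(1-s)^{(k-2)/2}\le\sqrt2\,2^{d+1}\rho^{d-k-2}.
\]
On $E_I$ we also have $|y|\ge1/\sqrt2>T\rho$. Thus $p\ne0$, and the distance
from $y/|y|$ to $p/|p|$ is at most $2|y-p|/|y|\le3T\rho$. By independence,
\eqref{eq:shell} and (F1),
\[
\Pr[E_I]\le3\varepsilon\cdot\sqrt2\,2^{d+1}\rho^{d-k-2}\cdot(6T\rho)^{k-1}
=\sqrt2\,2^d(6T)^k\rho^{d-1}.
\]
When $k=d-2$, the point $y$ is uniform in a unit ball, so
\[
\Pr[F_I]\le(\sqrt2\,T\rho^2)^{d-2}\le(6T)^k\rho^{d-1}.
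\]
The last inequality uses $2(d-2)\ge d-1$, which is the hypothesis $d\ge3$.

\emph{Step 4: the union bound.}
Since $\sum_k\binom Nk(6T)^k\le e^{6TN}=e^{6d}$, the total probability is at
most
\[
2^{d+1}e^{6d}\rho^{d-1}\le(4e^9\rho)^{d-1}=(C_1\rho^2)^{(d-1)/2}.\qedhere
\]
\end{proof}

\begin{remark}
The inequality fails in the plane. A regular $N$-gon circumscribed about the
unit circle lies in $B(0,1+O(N^{-2}))$.
\end{remark}

\begin{theorem}[Dimension Barrier]
\label{thm:dimension}
Let $\mu$ be rotation invariant. For all $d\ge3$, $n\ge d$, $r\ge1$ and
$\varepsilon>0$,
\[
\Cov(r,n,\varepsilon)\le\bigl[\varepsilon\,(2C_1n/d)^{2r-1}\bigr]^{(d-1)/2}.
\]
\end{theorem}

\begin{proof}
Rescale parameter space by $(1+\varepsilon)\tau$. The systems of margin
$\varepsilon$ then form $S^{d-1}$, and the aligned region is
$B(0,1+\varepsilon)$.

\emph{Step 1: fixing the randomness.}
Choose a countable dense subset of the complement of this ball. For almost
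every random seed, a sound verifier rejects all of it. For such a seed, any
open set of accepted systems lies in the ball. It suffices to treat a
deterministic verifier with this property. It has finitely many possible
queries, and we discard the null set of $w$ lying on their hyperplanes.

\emph{Step 2: counting histories.}
Under stereographic projection, the sign of an affine function on $S^{d-1}$
becomes the sign of a polynomial of degree at most two in $d-1$ variables.
By (F3), one round has at most $(8en/(d-1))^{d-1}\le(33n/d)^{d-1}$ outcomes on
the sphere. The first $r-1$ rounds thus produce at most
$(33n/d)^{(d-1)(r-1)}$ histories.

\emph{Step 3: each history certifies little.}
A history determines the queries of all $r$ rounds. Pad these to an
arrangement of $rn$ hyperplanes. If $w$ produces this history and is accepted,
every system in the interior of $Q(w)$ gives the same answers and is accepted
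too. Hence $Q(w)\subseteq B(0,1+\varepsilon)$. Summing Lemma~\ref{lem:cell}
over histories bounds the acceptance probability by
\[
\bigl[(33n/d)^{2r-2}\cdot C_1rn\varepsilon/d\bigr]^{(d-1)/2}.
\]
The claim follows from $33\le C_1$ and $r\le2^{2r-1}$.
\end{proof}

\subsection{The Curvature Barrier}

In fixed dimension we can dispense with both symmetry and soundness. Define
\[
\gamma=\begin{cases}2r,&d=2,\\ 2r-1,&d\ge3.\end{cases}
\]

\begin{theorem}[Curvature Barrier]
\label{thm:curvature}
For fixed $d\ge2$, $r$, $\mu$, $\delta$ and $\nu$, we have
$\Err(r,n)=\Omega(n^{-\gamma})$.
\end{theorem}

\begin{proof}
By averaging over seeds, we may take the verifier to be deterministic.
Put $D=d-1$.

\emph{Step 1: a curved patch.}
Rotate so that the minimum $h_0>0$ of $h$ on the sphere is attained at the last
coordinate vector. For $\xi\in\R^D$, let $g(\xi)=h(\xi,1)$. Then
$g(\xi)\ge h_0\sqrt{1+|\xi|^2}$, with equality at $0$, so
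$\nabla^2g(0)\succeq h_0\,\mathrm{Id}$. Put $\lambda=h_0/2$, and choose a closed
cube $R_0$ of side $\rho_0$ on which $\nabla^2g\succeq\lambda\,\mathrm{Id}$.

Let $(\xi,z)$ denote the system $x\mapsto\mathbf 1[\ip{(\xi,1)}x<z]$. It is
aligned exactly when $z\ge g(\xi)$. A query reveals whether $z>\ell(\xi)$ for
an affine function $\ell$. For a cube $R\subseteq R_0$ of side $\rho$, define
its \emph{slab} to be
\[
\{(\xi,z):\xi\in R,\ |z-g(\xi)|\le\lambda\rho^2\}.
\]
In these coordinates the density of $\nu$ is bounded below on the slab of
$R_0$. Call $R$ \emph{$j$-good} if all systems in its slab give the same
answers in the first $j$ rounds. The cube $R_0$ is $0$-good.

\emph{Step 2: the first $r-1$ rounds.}
Split a $j$-good cube $R$ of side $\rho$ into $M^D$ subcubes of side
$\rho'=\rho/M$. The queries of round $j+1$ are the same throughout the slab of
$R$. Let $\ell$ be one of them, and put $\varphi=g-\ell$.

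Suppose the answer to $\ell$ is not constant on the slab of a subcube. That
slab is connected, so $|\varphi(\xi)|\le\lambda\rho'^2$ at some $\xi$ in the
subcube. This $\xi$ belongs to the convex set
$S=\{\xi'\in R:\varphi(\xi')\le\lambda\rho'^2\}$. Choose a unit vector $v$ with
$\ip{\nabla\varphi(\xi)}v\ge0$. Either $\xi+3\rho'v\notin R$, or
\[
\varphi(\xi+3\rho'v)\ge-\lambda\rho'^2+\tfrac92\lambda\rho'^2>\lambda\rho'^2 .
\]
In both cases $\xi+3\rho'v\notin S$. The whole subcube therefore lies within
$(3+\sqrt D)\rho'$ of $\partial S$. By (F5), there are at most
$\kappa M^{D-1}$ such subcubes, where $\kappa\ge1$ depends only on $D$.

Take $M=\lceil2\kappa n\rceil$. Then at least half of the subcubes are
$(j+1)$-good. By induction, $(r-1)$-good cubes of side $\rho=\rho_0M^{-(r-1)}$
fill at least a fraction $2^{-(r-1)}$ of $R_0$.

\emph{Step 3: the last round.}
Fix one of these cubes $R$ and a last-round query $\ell$, and again put
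$\varphi=g-\ell$. We claim that, for $\sigma>0$,
\begin{equation}
\label{eq:sublevel}
\mathrm{vol}\{\xi\in R:|\varphi(\xi)|\le\sigma\}\le
\begin{cases}
4\sqrt{\sigma/\lambda},&D=1,\\
4\pi(\sigma/\lambda)\rho^{D-2},&D\ge2.
\end{cases}
\end{equation}
By Fubini's theorem it suffices to treat $D\le2$. Along a ray in $R$ from the
minimiser of $\varphi$ on $R$, the derivative of $\varphi$ at distance $t$ is
at least $\lambda t$. The distances at which $|\varphi|\le\sigma$, if any,
thus form an interval $[t_1,t_2]$ with $t_2^2-t_1^2\le4\sigma/\lambda$. For
$D=1$ there are at most two rays, each contributing length at most
$2\sqrt{\sigma/\lambda}$. For $D=2$, polar coordinates give area at most
$4\pi\sigma/\lambda$. This proves~\eqref{eq:sublevel}.

Set $\sigma=\lambda\rho^2/(64n^2)$ if $D=1$, and
$\sigma=\lambda\rho^2/(8\pi n)$ otherwise. On at least half of $R$, all
last-round queries satisfy $|\varphi(\xi)|>\sigma$. For such $\xi$, the systems
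with $|z-g(\xi)|\le\sigma$ all receive the same verdict, and it is wrong on
half of that segment. The error probability is therefore
$\Omega(\sigma)=\Omega(n^{-\gamma})$.
\end{proof}

\section{What Can Be Certified}
\label{sec:possible}

To match Theorem~\ref{thm:dimension}, one round must shrink a ball by a factor
$O(d/n)$, with no further loss in $d$ or $n$.

\begin{lemma}[Localisation]
\label{lem:local}
There is an absolute constant $C_0\ge40$ with the following property. For every
ball $B(q,\rho)\subset\R^d$ and every integer $m\ge C_0d$, there are at most
$m$ hyperplanes, all missing the origin, such that any cell containing a point
$u\in B(q,\rho)$ lies in $B(u,C_0\rho d/m)$.
\end{lemma}

\begin{proof}
The sets $\{a:\frac14\le|\ip av|\le2\}$, for unit vectors $v$, form a class of
VC dimension $O(d)$. Each has standard Gaussian measure greater than $3/4$.
By (F4), there are nonzero vectors $a_1,\dots,a_k$ with $k\le\kappa_0d$, for an
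absolute $\kappa_0\ge1$, such that each set contains more than half of them.
Any two of the sets then share some $a_i$. Take $C_0=40\kappa_0$.

For each $i$, use the hyperplanes $\{v:\ip{a_i}{v-q}=b\}$, where $b$ runs
through $\lfloor m/k\rfloor$ equally spaced levels spanning an interval of
length $5\rho$. Place the first level below $-2\rho$ and the last above
$2\rho$, using the slack to avoid the origin. The spacing is at most
$\Delta=10\rho k/m$.

Let $u\in B(q,\rho)$ and $v$ lie in one cell. Some $i$ satisfies both
$|\ip{a_i}{u-q}|\le2\rho$ and $|\ip{a_i}{v-u}|\ge|v-u|/4$. The first inequality
places the cell between two consecutive levels of $a_i$. The second then gives
$|v-u|\le4\Delta\le C_0\rho d/m$.
\end{proof}

\begin{proposition}[A Sound Verifier]
\label{prop:verifier}
Let $C_2=36C_0$ and $n\ge C_2d$. For every ball $B(q_0,\rho_0)$, there is a
deterministic sound $(r,n)$-verifier that accepts every system $u$ in the ball
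with
\[
G(u)\le1-\Lambda\rho_0^2\,(C_2d/n)^{2r-1}.
\]
\end{proposition}

\begin{proof}
Put $m=\lfloor(n-1)/2\rfloor\ge n/3$, $\eta=2C_0d/m\le1/6$ and
$\rho_j=\eta^j\rho_0$.

\emph{Step 1: the procedure.}
Include the query $x=0$ in the first round, and reject if its answer is $0$.
In round $j$, test the hyperplanes of Lemma~\ref{lem:local} for
$B(q_{j-1},2\rho_{j-1})$.

Write $q=q_{r-1}$ and $\rho=\rho_{r-1}$. In round $r$, also test $m$ level sets
of $L_q$, unless $L_q$ is constant. Their levels have spacing
$5\Lambda\rho^2/(m-1)\le\Lambda\eta\rho^2$, begin below $1-2\Lambda\rho^2$, end
above $1+2\Lambda\rho^2$, and avoid $L_q(0)$.

After round $j$, let $q_j$ be any point of the cell determined by the tests of
that round. Let $Q$ be the cell of round $r$. Accept if $q_r\in B(q,2\rho)$ and
\begin{equation}
\label{eq:accept}
\max_{v\in Q}L_{q_r}(v)+\Lambda\eta^2\rho^2\le1 .
\end{equation}

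\emph{Step 2: soundness.}
If the verifier accepts, Lemma~\ref{lem:local} gives
$Q\subseteq B(q_r,\eta\rho)$. Since $u\in Q$, inequalities~\eqref{eq:taylor}
and~\eqref{eq:accept} give $G(u)\le1$.

\emph{Step 3: acceptance.}
Let $u$ be as in the statement. Since $6\eta\le C_2d/n$, we have
$G(u)\le1-6\Lambda\eta\rho^2$. By induction with Lemma~\ref{lem:local},
$u\in B(q_j,\rho_j)$ for every $j$. Thus
$Q\subseteq B(u,\eta\rho)\subseteq B(q,2\rho)$, and the first acceptance
condition holds.

Put $H=G-L_q$ and let $v\in Q$. We have $|H(u)|\le\Lambda\rho^2$. Also
$|\nabla H|\le4\Lambda\rho$ on $B(q,2\rho)$, so
$H(v)\le H(u)+4\Lambda\eta\rho^2$. Since $L_q(u)\le1+\Lambda\rho^2$, some level
lies strictly above $L_q(u)$. The least such level shows that
\[
L_q(v)\le\max\{L_q(u)+\Lambda\eta\rho^2,\ 1-2\Lambda\rho^2\},
\]
and this is trivial if $L_q$ is constant. Adding the two estimates,
\[
G(v)\le\max\{G(u)+\Lambda\eta\rho^2,\ 1-\Lambda\rho^2\}+4\Lambda\eta\rho^2
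\le1-\Lambda\eta\rho^2 .
\]
Finally, $Q\subseteq B(q_r,\eta\rho)$ gives
$L_{q_r}(v)\le G(v)+\Lambda\eta^2\rho^2$. As $2\eta^2\le\eta$,
condition~\eqref{eq:accept} holds.
\end{proof}

\begin{remark}
The vectors $a_i$ depend only on $d$. Given these vectors and the ability to
evaluate $G$ and $\nabla G$, the verifier needs only to solve $r+1$ linear
programs, each with $d$ variables and at most $n$ constraints.
\end{remark}

In the plane the boundary is a curve, and the last round can afford one tangent
test for each of its short pieces.

\begin{proposition}[The Plane]
\label{prop:plane}
For $d=2$, fixed $r$, $\mu$, $\delta$ and large $n$, there is a deterministic
sound $(r,n)$-verifier that accepts every system with $G(u)\le1-O(n^{-2r})$.
\end{proposition}

\begin{proof}
Query $x=0$ and run $r-1$ localisation rounds as above, starting from a ball
that contains $K$. If $u$ is aligned, we obtain $u\in B(q,\rho)$ with
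$\rho=O(n^{-(r-1)})$.

Radial projection is a bi-Lipschitz map from $\partial K$ to the unit circle.
Hence, for $0<\varrho\le\rho$, the set $\partial K\cap B(q,2\rho)$ has a
$\varrho$-net of at most $C_K\rho/\varrho$ points, where $C_K$ depends only on
$K$. Take $\varrho=\rho\max\{C_K,2C_0\}/m$, with $m$ as before.

In the last round, test the hyperplanes of Lemma~\ref{lem:local} for
$B(q,\rho)$. For each net point $p$, also test a line $L_p=b_p$ that misses the
origin, with $b_p\in[1-10\Lambda\varrho^2,\,1-9\Lambda\varrho^2]$. Accept if the
resulting cell $Q$ lies in $K$. This rule is sound.

Suppose $G(u)<1-19\Lambda\varrho^2$. We have $Q\subseteq B(u,\varrho)$. If this
ball misses $\partial K$, then $Q\subseteq K$. Otherwise
$Q\subseteq B(p,3\varrho)$ for some net point $p$, so
$|G-L_p|\le9\Lambda\varrho^2$ on $Q$. Then $L_p(u)<b_p$, which forces
$L_p\le b_p$ and hence $G\le1$ on $Q$. The system is accepted in both cases,
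and $\varrho^2=O(n^{-2r})$.
\end{proof}

\section{The Pareto Frontier}
\label{sec:frontier}

\begin{corollary}[Coverage, Margin, Queries and Rounds]
\label{cor:frontier}
There are absolute constants $c,C>0$ such that, for rotation invariant $\mu$
and all $d\ge3$, $n\ge Cd$, $r\ge1$ and $\varepsilon\in(0,1]$,
\[
\min\Bigl\{1,\bigl[\varepsilon(cn/d)^{2r-1}\bigr]^{(d-1)/2}\Bigr\}
\le\Cov(r,n,\varepsilon)\le
\bigl[\varepsilon(Cn/d)^{2r-1}\bigr]^{(d-1)/2}.
\]
If $\varepsilon(cn/d)^{2r-1}\ge1$, one deterministic sound verifier accepts
every system of margin at least $\varepsilon$.
\end{corollary}

\begin{proof}
Take $C=\max\{2C_1,C_2\}$ and $c=3/(64C_2)$. The upper bound is
Theorem~\ref{thm:dimension}. For the lower bound, define $\varrho>0$ by
\[
\varrho^2=\tfrac34\varepsilon\bigl(n/(C_2d)\bigr)^{2r-1}
\ge16\,\varepsilon(cn/d)^{2r-1}.
\]
A system of margin at least $\varepsilon$ has
$G(u)\le(1+\varepsilon)^{-2}\le1-\frac34\varepsilon$. Since $\Lambda=\tau^2$,
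Proposition~\ref{prop:verifier} certifies all such systems in any prescribed
ball of radius $\varrho/\tau$.

If $\varrho\ge1$, centre the ball at the origin, so that it contains $K$. This
also proves the last assertion. Otherwise centre it at a system of margin
$\varepsilon$. The accepted directions then include a cap of radius $\varrho$,
which has measure at least $(\varrho/4)^{d-1}$ by (F1).
\end{proof}

With $r=1$, the lower bound also shows that Lemma~\ref{lem:cell} is sharp up to
the value of $C_1$ when $N\ge Cd$.

\begin{corollary}[Optimal Batch Size]
\label{cor:batch}
Let $\mu$ be rotation invariant, $d\ge3$, and
$1\le r\le c'\log(1/\varepsilon)$ for a small absolute constant $c'>0$. The
least $n$ for which a sound $(r,n)$-verifier accepts every system of margin at
least $\varepsilon$ is
\[
\Theta\bigl(d\,\varepsilon^{-1/(2r-1)}\bigr),
\]
with absolute constants. The same order is needed even to reach
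$\Cov(r,n,\varepsilon)\ge2^{-d}$.
\end{corollary}

\begin{proof}
Sufficiency follows from Corollary~\ref{cor:frontier}. Suppose the coverage is
at least $2^{-d}$, and put $n'=\max\{n,d\}$. Theorem~\ref{thm:dimension} gives
$\varepsilon(2C_1n'/d)^{2r-1}\ge1/8$. Hence
$n'\ge d\varepsilon^{-1/(2r-1)}/(16C_1)$. For small $c'$ this exceeds $d$, so
$n'=n$.
\end{proof}

\begin{corollary}[The Coverage Gap]
\label{cor:gap}
For fixed $d$, $r$, $\mu$, $\delta$ and $\nu$, as $n\to\infty$, both
$\Gap(r,n)$ and $\Err(r,n)$ are
\[
0\quad(d=1),\qquad\Theta(n^{-2r})\quad(d=2),\qquad
\Theta(n^{-(2r-1)})\quad(d\ge3).
\]
\end{corollary}

\begin{proof}
The case $d=1$ was settled in Section~\ref{sec:framework}. For $d\ge2$, the
lower bounds are Theorem~\ref{thm:curvature}. For the upper bounds, apply
Proposition~\ref{prop:plane}, or Proposition~\ref{prop:verifier} with a ball
containing $K$. Every rejected aligned system then satisfies
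$h(w)\le\theta\le h(w)(1+O(n^{-\gamma}))$. This band has $\nu$-measure
$O(n^{-\gamma})$.
\end{proof}

\section{Implications for Auditing Practice}
\label{sec:implications}

\paragraph{Certifying takes about half as many rounds as learning.}
A batch of $n\ge d$ hyperplane tests has at most $(en/d)^d$ outcomes. Locating
every $u$ in the unit ball to within $\varepsilon$ requires at least
$\varepsilon^{-d}$ distinct transcripts, and hence
$n\ge d\varepsilon^{-1/r}/e$. Up to a constant factor in the batch size, a
verifier reaches in $r$ rounds an accuracy for which a learner needs $2r-1$.

\paragraph{Partial coverage saves few queries.}
By Corollary~\ref{cor:batch}, certifying a fraction $2^{-d}$ of the systems at
a given margin costs as much, up to a constant factor, as certifying all of
them. Larger savings must come from a wider margin or from more rounds.

\paragraph{The model class must be known.}
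The benefit of rounds is lost if the system may have spare capacity. Take
Gaussian inputs, and suppose that a deterministic verifier must be sound for
all classifiers $\mathbf 1[F>0]$, where $F$ is a ReLU network with four hidden
units. Let it accept $F(x)=\mathrm{ReLU}(\theta-x_1)$, of score $A^*$, after
$N\ge1$ queries. Their first coordinates leave an empty interval in
$(-\infty,\theta)$ of mass at least $A^*/(N+1)$. Subtracting a tall three-unit
hat function inside that interval preserves all answers and removes
arbitrarily nearly all of this mass. Soundness therefore forces
$A^*\ge(1-\delta)(1+1/N)$, however many rounds were used. This is the
pigeonhole argument of~\cite{agarwal}, applied to spare units in the spirit
of~\cite{back}.

\section{Conclusion}
\label{sec:conclusion}

For threshold classifiers with a known alignment standard, the coverage gap
comes from the curvature of the aligned region. In dimension at least three,
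$r$ rounds of $n$ queries leave a gap of order $n^{-(2r-1)}$. For rotation
invariant inputs, the dimension enters the critical margin only through the
ratio $d/n$, and below that margin coverage decays with exponent $(d-1)/2$.

Our results do not identify the best constants inside the powers in
Corollary~\ref{cor:frontier}. Nor do they give the dependence on $d$ for
multi-round verifiers that may accept a misaligned system with small positive
probability. For those verifiers, Theorem~\ref{thm:curvature} fixes the
exponent of $n$, and the remaining question is how much they can save in the
dimension.

\end{document}
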